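# The Cost of EF1 in Large Interval Scheduling Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fair interval scheduling problem of Li, Li and Zhang, in which jobs with release times, deadlines and processing times are assigned to $m$ agents. Envy-freeness up to one job (EF1) is incompatible with Pareto optimality (PO) in this model. We determine when the conflict disappears as single jobs become small.

Suppose that no job is worth more than a $\rho$ fraction of an agent's best feasible bundle. If all jobs are rigid, or all jobs have unit length, or utilities are identical, then an EF1 and $(1-\mathrm{poly}(m)\rho)$-PO schedule exists. For flexible jobs and non-identical utilities, a constant gap remains even with two agents and $\rho\to0$. The counterexample is built from monotone expanders.

We also show that every schedule, in every instance, can be made EF1 by reassigning jobs and cancelling $O(m^3)$ of them. When $m$ is a prime power, $3(m-1)$ cancellations suffice, which is optimal up to a factor of three.

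## 1 Introduction

Consider an office that distributes a year of paid tutorials among a few students. Each tutorial must take place within a given period, a student cannot give two at once, and the students disagree about which tutorials are attractive. The office wants an assignment that is both fair and efficient.

Li, Li and Zhang [2021] formalized this as the fair interval scheduling problem (FISP). They proved that EF1 and PO are incompatible, and that maximizing Nash social welfare guarantees only $1/4$-EF1. Both of their examples contain a long job that carries a constant fraction of an agent's utility. In the office's problem, however, one tutorial is a small part of a year's work. We therefore ask:

*Does fairness cost only a few jobs, or can it cost a constant fraction of everything?*

Under general conflict constraints the second answer is the right one. Let two agents value all $n$ items equally, and let the conflict graph be complete bipartite with sides of sizes $n/3$ and $2n/3$. All items can be allocated, but every EF1 allocation leaves out at least $n/3-1$ of them. We show that scheduling constraints behave much better, with one exception.

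### 1.1 Main Results

**EF1 and throughput.** We first measure efficiency by the number of scheduled jobs.

**Main Result 1.** In any FISP instance, every schedule can be turned into an EF1 schedule by reassigning its jobs and cancelling at most $6m(2m+1)^2$ of them. If $m$ is a prime power, $3(m-1)$ cancellations suffice, even for arbitrary monotone utilities. For every $m$, some instance requires $m-1$.

These bounds are existential and do not depend on the number $n$ of jobs. We also achieve $O(m^4\log n)$ in polynomial time.

**EF1 and PO.** Let $\rho$ be the largest ratio between an agent's utility for one job and for her best feasible bundle.

**Main Result 2.** There is a constant $\delta>0$ and a family of two-agent instances with flexible jobs and $\rho=O(1/n)$ in which every EF1 schedule can be improved by a factor $1+\delta$ for both agents.

**Main Result 3.** If all jobs are rigid or all jobs are unit, an EF1 and $(1-50m^6\rho)$-PO schedule exists. If utilities are identical, an EF1 and $(1-O(m^3\rho))$-PO schedule exists for arbitrary jobs.

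Li, Li and Zhang distinguish three utility types and three job types. For all nine combinations, our results decide whether EF1 is compatible with $(1-o(1))$-PO for every fixed $m$ as $\rho\to0$.

| | Unit | Rigid | Flexible |
|---|---|---|---|
| Unweighted | yes | yes | yes |
| Identical | yes | yes | yes |
| Non-identical | yes | yes | **no** |

For rigid or unit jobs, Corollary 2 gives a version with no assumption on $\rho$.

### 1.2 Related Works

The closest result on throughput is due to Borst, Shahkarami and Vaish [2026]. For rigid unweighted jobs, where EF1 concerns only bundle sizes, they rebalance a schedule by exchanging tails and discarding $m-1$ jobs. We allow every agent her own utility function. Equbal et al. [2026] prove that maximal EF1 allocations exist for two agents on every conflict graph, but not always for three. A maximal schedule can be far from having maximum throughput.

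Scheduling utilities are subadditive, so an EF1 and $1/2$-PO schedule exists by Barman and Suzuki [2024]. For two subadditive agents the optimal factor is $1/\sqrt2$ [Barman and Suzuki, 2024; Mackenzie and Suzuki, 2026]. Li, Li and Zhang obtain exact EF1 and PO for unit jobs with identical utilities and leave non-identical utilities open. We answer the asymptotic version of that question.

A timetable can be viewed as a multi-layered cake. For prime powers $m$, Igarashi and Meunier [2021] divide such a cake without envy using $m-1$ cuts through all layers. This may break $m(m-1)$ jobs and does not give EF1. Like them, we combine Volovikov's theorem with Gale's averaging trick. We reach EF1 through the constraint method of Blagojević, Frick and Ziegler [2014]. Related topological arguments appear in Kawase, Roy and Sanpui [2026] and in *Balanced Fair Division* [2026].

For general $m$ we use the induction over prime factors of Alon [1987] and the block halving of Alon and Graur [2021]. Dupré la Tour and Igarashi [2026] also derive EF1 from consensus division and a small reserved set of goods, in the unconstrained setting.

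## 2 Preliminaries

### 2.1 Fair Interval Scheduling Problem

There is a set $J$ of $n$ jobs and there are $m\ge2$ agents $a_1,\dots,a_m$, each controlling one machine. Time is divided into integer slots. Each job has a window, given by its release time and deadline, and a positive integer processing time. It must run without interruption inside its window. A job is *rigid* if it fills its window and *unit* if its processing time is 1. General jobs are called *flexible*.

A set of jobs is *feasible* if one machine can process it. Agent $a_i$ has utility $u_i(j)\ge0$ for job $j$, and $u_i(S)$ is the largest total utility of a feasible subset of $S$. Utilities are *identical* if they do not depend on $i$, and *unweighted* if they all equal 1. We assume that $\mu_i=\max_j u_i(j)$ is positive, and set
$$\rho=\max_i \mu_i/u_i(J).$$

A *schedule* $X=(X_1,\dots,X_m)$ consists of disjoint feasible bundles, and $|X|$ is its number of jobs. A *timetable* for $X$ fixes a valid processing interval $I_j$ for each of these jobs.

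### 2.2 Solution Concepts

**Definition 1 (EF1 schedule).** A schedule $X$ is EF1 if, for all $i,k$ with $X_k\ne\emptyset$, some $j\in X_k$ satisfies $u_i(X_i)\ge u_i(X_k\setminus\{j\})$.

**Definition 2 ($\alpha$-PO schedule).** A schedule $X$ is $\alpha$-PO if no schedule $Y$ satisfies $\alpha\,u_i(Y_i)\ge u_i(X_i)$ for all $i$, with one inequality strict.

We will twice use the following form of the envy-cycle procedure of Lipton et al. [2004].

> **Algorithm 1. Prefix Filling**
>
> *Input:* a schedule $Z$ and an order on each $Z_k$.
>
> 1. Set every $X_k=\emptyset$ and let $a_k$ hold $X_k$.
> 2. Pass bundles around envy cycles until none remains. Bundles keep their indices.
> 3. If some $X_k\ne Z_k$ is envied by nobody, add the next job of $Z_k$ to it and go to Step 2.

**Lemma 1.** Algorithm 1 runs in polynomial time and returns an EF1 assignment. The final envy graph is acyclic, and every unenvied bundle $X_k$ equals $Z_k$.

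*Proof.* No agent's utility ever decreases, so nobody envies a bundle once its last job is removed. Each rotation reduces the number of envy edges, and at most $n$ jobs are added. The remaining claims are the stopping conditions. ∎

## 3 EF1 Scheduling with Few Cancellations

### 3.1 A Lower Bound

**Lemma 2.** For every $m$ there is an unweighted rigid instance in which all jobs can be scheduled, but every EF1 schedule omits at least $m-1$ jobs.

*Proof.* We enlarge an example of Li, Li and Zhang. Take $2m$ disjoint short jobs and $m-1$ long jobs that each cover all of them. If a long job is scheduled, its holder has one job, so EF1 limits every bundle to two jobs. Hence at most $2m$ jobs are scheduled, whether or not a long job is used. ∎

### 3.2 A Space of Fractional Schedules

For the rest of Section 3, fix a schedule $Y$ and a timetable within $[0,L)$. Discard the jobs outside $Y$, so that $|Y|=n$. We call the bundles of $Y$ *tracks* and write $\tau(j)$ for the track of $j$. All new schedules will use the same intervals $I_j$.

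Let $K_h$ be the set of $z\in[0,1]^{[m]\times J}$ such that

- the sets $\{j:z_{kj}>0\}$, for $k\in[m]$, form a schedule with these intervals, and
- at least $n-h$ coordinates of $z$ equal 1.

This set is a union of faces of the unit cube, and its vertices are schedules. Each face has a smallest vertex $B$, its *bottom*, and a largest vertex $T$, its *top*. Its dimension is $|T|-|B|$, and $|B|\ge n-h$.

A subgroup $G$ of the symmetric group $S_m$ acts on $K_h$ by permuting bundles. Let $E_d$ be the join of $d+1$ copies of $G$. It is a $d$-dimensional, $(d-1)$-connected complex with a free $G$-action. All maps below are continuous.

**Lemma 3 (Volovikov [1996]).** Let $G=(\mathbb Z_p)^a$ with $p$ prime, and let $V$ be a $d$-dimensional real representation of $G$ with no nonzero fixed vector. Every equivariant map $E_d\to V$ has a zero.

**Lemma 4.** For every $G\le S_m$ and $d\ge0$, there is an equivariant map from $E_d$ to the $d$-skeleton of $K_{2d}$.

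*Proof.* A *routing* is a right-continuous step function $f:[0,L)\to S_m$. We read it as saying that bundle $k$ follows track $f(t)(k)$ at time $t$. The distance between two permutations is the least number of transpositions turning one into the other. The *cost* of $f$ is the sum of the distances across its jumps.

Let $P_d$ be the space of routings of cost at most $d$, metrized by the length of the set on which two routings differ. The group $G$ acts on it by relabelling bundles.

*Step 1: the inclusion $P_d\to P_{d+1}$ is null-homotopic.* For $\pi\in S_m$, let $\pi^k=(k\ \ \pi(k))\circ\pi$, where $(k\ k)$ is the identity. Then $\pi^k$ is within distance 1 of $\pi$. It fixes $k$ and every fixed point of $\pi$.

The map $\pi\mapsto\pi^k$ does not increase distances. To see this, let $\sigma=(x\ y)\circ\pi$, so that
$$\sigma^k\circ(\pi^k)^{-1}=(k\ \ \sigma(k))\,(x\ y)\,(k\ \ \pi(k)).$$
If $\pi(k)\notin\{x,y\}$, this is a conjugate of $(x\ y)$. Otherwise it is supported on $\{k,x,y\}$ and fixes $k$. In both cases it is a transposition or the identity.

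Given $f\in P_d$, use $f(t)$ for $t<s$ and $f(t)^k$ for $t\ge s$, and move $s$ from $L$ to $0$. The cost is at most $d+1$ throughout and at most $d$ at the end. Doing this for $k=1,\dots,m$ in turn gives a homotopy $H:P_d\times[0,1]\to P_{d+1}$ from the inclusion to a constant map.

*Step 2: equivariant maps $\iota_d:E_d\to P_d$.* Send $E_0=G$ to an orbit of constant routings. On $E_{d+1}=E_d*G$, define
$$\iota_{d+1}\big((1-s)x\oplus sg\big)=g\,H\big(g^{-1}\iota_d(x),s\big).$$
This is independent of $g$ at $s=0$ and independent of $x$ at $s=1$. Hence it is well defined, and it is equivariant.

*Step 3: an equivariant map $P_d\to K_{2d}$.* Let $\ell_{kj}$ be the amount of time in $I_j$ during which bundle $k$ is off track $\tau(j)$. Put
$$z_{kj}=\max\{0,\,1-2\ell_{kj}\}.$$
Overlapping jobs $j,j'$ lie on different tracks and share a full slot, so $\ell_{kj}+\ell_{kj'}\ge1$. Likewise $\ell_{kj}+\ell_{k'j}\ge1$ for $k\ne k'$. Thus the support of $z$ is a schedule.

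Each transposition in a jump affects two tracks and so interrupts at most two jobs. Every uninterrupted job has a coordinate equal to 1. Hence $z\in K_{2d}$.

Finally, compose the two maps and apply cellular approximation. It can be performed equivariantly, one orbit of cells at a time, because $E_d$ is free. ∎

### 3.3 A Linear Bound for Prime Powers

**Theorem 1.** Let $m$ be a prime power. For every schedule $Y$ there is an EF1 schedule consisting of all but at most $3(m-1)$ of the jobs of $Y$. This holds for all utilities that are nondecreasing on feasible sets.

*Proof.* If $n\le4(m-1)$, give one job each to $\min\{n,m-1\}$ agents. Assume from now on that $n>4(m-1)$.

Identify $[m]$ with $G=(\mathbb Z_p)^a$, acting on itself by translation. Let $d=2(m-1)$ and let $K$ be the $d$-skeleton of $K_{2d}$. Every face has a nonempty bottom, so $G$ permutes the faces freely. Let $W=\{x\in\mathbb R^m:\sum_kx_k=0\}$. This representation has no nonzero fixed vector.

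For a vertex $X$ of $K$, let $w_i(X)$ be the uniform distribution on the indices $k$ that maximize $u_i(X_k)$. Extend $w_i$ multilinearly to every face. This gives an equivariant map
$$\psi=\sum_i w_i-(1,\dots,1):K\to W.$$

Call a face *thin* if $|T_k\setminus B_k|\le1$ for all $k$. Let $K''$ be the union of the thin faces. Let $K'$ be the union of the thin faces with $|T|\ge n-3(m-1)$.

**Claim 1.** The map $\psi$ has a zero in $K'$.

Suppose not. Since $|B|\ge n-4(m-1)$, each thin face outside $K'$ has dimension at most $m-2$. The space $W\setminus\{0\}$ is homotopy equivalent to $S^{m-2}$. We can therefore extend $\psi|_{K'}$, one orbit of faces at a time, to an equivariant map $K''\to W\setminus\{0\}$. Extend it further to an equivariant map $\psi':K\to W$.

Let $\varphi_k(z)$ be the second largest of the numbers $\min\{z_{kj},1-z_{kj}\}$, $j\in J$. It vanishes exactly when bundle $k$ has at most one fractional coordinate. Let $\bar\varphi$ be the orthogonal projection of $(\varphi_1,\dots,\varphi_m)$ onto $W$.

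As $\dim(W\oplus W)=d$, Lemmas 3 and 4 give $z\in K$ with $\psi'(z)=\bar\varphi(z)=0$. This point has at most $d<2m$ fractional coordinates, so some $\varphi_k(z)$ is zero. All the $\varphi_k(z)$ are equal, so they are all zero and $z\in K''$. But $\psi'$ has no zero on $K''$. This proves the claim.

Take a zero $z$ of $\psi$ in a thin face with bottom $B$ and top $T$, where $|T|\ge n-3(m-1)$. The matrix with rows $w_i(z)$ is doubly stochastic. Hence some permutation $\sigma$ has $w_i(z)_{\sigma(i)}>0$ for every $i$. For each $i$, the face therefore has a vertex $X$ in which $X_{\sigma(i)}$ is a favourite bundle of $a_i$. For every $k$,
$$u_i(T_{\sigma(i)})\ge u_i(X_{\sigma(i)})\ge u_i(X_k)\ge u_i(B_k).$$
Since the face is thin, giving $T_{\sigma(i)}$ to $a_i$ is EF1. ∎

**Remark 1.** For nonincreasing utilities the same proof gives $u_i(B_{\sigma(i)})\ge u_i(T_k)$. Thus Theorem 1 also holds for chores, where EF1 removes a job from the envious agent's own bundle.

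### 3.4 An Arbitrary Number of Agents

**Theorem 2.** In any FISP instance, for every schedule $Y$ there is an EF1 schedule consisting of all but at most $6m(2m+1)^2$ of the jobs of $Y$. Given a timetable for $Y$, an EF1 schedule omitting $O(m^4\log n)$ of its jobs can be computed in polynomial time.

We first balance several additive functions at once. For $f:J\to[0,1]$, write $f(S)=\sum_{j\in S}f(j)$.

**Lemma 5.** For $f_1,\dots,f_r:J\to[0,1]$ there is a schedule $Z$ with
$$f_s(J)/m-\xi\le f_s(Z_k)\le f_s(J)/m\qquad\text{for all }s,k,$$
where $\xi=6r$. With $\xi=O(rm\log n)$, such a schedule can be computed in polynomial time.

*Proof.* *Existence.* We prove the bound $6r(1-1/m)$ by induction. The case $m=1$ is trivial.

Write $m=pm'$ with $p$ prime. Split the bundles into $p$ classes of size $m'$, permuted cyclically by $\mathbb Z_p$, and let $d=r(p-1)$. For each $s$, consider the $p$ class totals $\sum_{k\in\text{class}}\sum_jz_{kj}f_s(j)$ and subtract their mean. Lemmas 3 and 4 give $z\in K_{2d}$ at which, for every $s$, these totals are equal. Their sum lies in $[f_s(J)-2d,\,f_s(J)]$, so each lies in $[f_s(J)/p-2r,\,f_s(J)/p]$.

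For one class, consider the polytope of fractional subsets of its support that have the same $r$ totals. A vertex has at most $r$ fractional coordinates. Rounding it down gives a set $J'$, schedulable on $m'$ machines, with
$$f_s(J)/p-3r\le f_s(J')\le f_s(J)/p.$$
Apply induction to these $p$ disjoint sets. The error is at most $3r/m'+6r(1-1/m')\le6r(1-1/m)$.

*Computation.* Sort the jobs by starting time. A *block* is a consecutive run in this order. Assigning shift $c\in\mathbb Z_m$ to a block gives each of its jobs $j$ to bundle $\tau(j)+c$. Begin with one block that uses every shift with weight $1/m$. Every bundle then has $f_s$-value exactly $f_s(J)/m$.

In each round, halve every fractionally assigned block that has more than one job. Then move to a vertex of the polytope of shift weights that preserves the $rm$ values and the integrally assigned blocks. At most $rm$ blocks remain fractional.

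After $\lceil\log_2n\rceil$ rounds there are $O(rm\log n)$ blocks, and the fractional ones are single jobs. Delete these jobs. From each block, also delete the jobs still running when the next block's first job starts. There is at most one such job per bundle and block. The result is a schedule with the stated error. ∎

*Proof of Theorem 2.* Let $\xi$ be an integer error bound from Lemma 5 for $r=2m+1$. We omit at most $m(2m+1)\xi$ jobs, which gives both statements. If $n\le2m\xi$, the empty schedule suffices.

Otherwise, let $R_i$ consist of the $2m\xi$ jobs that $a_i$ values most, and let $\theta_i$ be her least value in $R_i$. Put $R=\bigcup_iR_i$. Apply Lemma 5 to the following functions:

- for each $i$, the function equal to $u_i(j)/\theta_i$ outside $R$ and to $0$ on $R$ (identically zero if $\theta_i=0$);
- for each $i$, the indicator of $R_i$;
- the indicator of $J\setminus R$.

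Put $B_k=Z_k\setminus R$ and $c_i=\frac1m\sum_{j\notin R}u_i(j)$. Then $c_i-\xi\theta_i\le u_i(B_k)\le c_i$ and $|Z_k\cap R_i|\ge\xi$. Consequently,
$$u_i(B_k)\le c_i\le u_i(Z_k)\qquad\text{for all }i,k.$$

Run Algorithm 1 with $B_k$ placed first in $Z_k$. By acyclicity some final bundle $X_k$ is unenvied, and it equals $Z_k$. Hence every $a_i$ has utility at least $c_i$.

A final bundle $X_k\subsetneq B_k$ would then be unenvied and different from $Z_k$, contrary to Lemma 1. So every $B_k$ is scheduled, and
$$\sum_k|B_k|\ge n-|R|-m\xi\ge n-m(2m+1)\xi.\qquad∎$$

## 4 EF1 and Approximately PO Scheduling

### 4.1 Incompatibility for Flexible Jobs

Section 3 kept the timetable fixed. Pareto optimality also compares different timetables. We construct an instance with two efficient timetables that cannot be mixed without a large loss.

**Theorem 3.** There are constants $\delta>0$ and $\mu$, and two-agent instances with arbitrarily many jobs, with the following properties. All job utilities lie in $\{1,\dots,\mu\}$, and $\rho=O(1/n)$. For every EF1 schedule $X$, some schedule $Y$ satisfies $u_i(Y_i)>(1+\delta)u_i(X_i)$ for $i=1,2$.

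A matching between a left and a right copy of $[\nu]$ is *monotone* if any two of its edges $(x,y),(x',y')$ with $x<x'$ have $y<y'$. It need not be perfect.

**Lemma 6 (Bourgain and Yehudayoff [2013]).** There are constants $D$ and $\gamma>0$ such that the following holds for infinitely many $\nu$. There are monotone matchings $M_1,\dots,M_D$ in whose union every set $A$ of at most $\nu/2$ left vertices has at least $(1+\gamma)|A|$ neighbours.

Increasing $D$ by one, we assume that the identity matching is among them. We keep parallel edges. Let $N=2\nu$, let $d_v\in[1,D]$ be the degree of vertex $v$, and let $Q=\sum_vd_v$.

**Blocks.** Each vertex has a block of time. The blocks appear in the order left $1,\dots,\nu$, followed by right $\nu,\dots,1$. Thus the edges of each matching are nested in time.

The block of $v$ consists of a left wing, one central slot, and a right wing:
$$\underbrace{(\text{divider},\text{gap})\cdots(\text{divider},\text{gap})}_{d_v\text{ pairs}}\ \ \text{centre}\ \ \underbrace{(\text{gap},\text{divider})\cdots(\text{gap},\text{divider})}_{d_v\text{ pairs}}.$$
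Each divider is a rigid unit job. There are three more rigid jobs:

- $z_v$ covers the whole block;
- $\alpha_v$ covers the centre and the right wing;
- $\beta_v$ covers the left wing and the centre.

The *$\alpha$-frame* is $\alpha_v$ together with the left dividers. It leaves exactly the left gaps open. The *$\beta$-frame* is $\beta_v$ together with the right dividers. It leaves exactly the right gaps open.

**Edge jobs.** Each edge at $v$ is allotted one gap in each wing. An edge $vw$, with $v$ earlier than $w$, has two flexible jobs. Its *outer* job owns its left gap at $v$ and its right gap at $w$. Its *inner* job owns its right gap at $v$ and its left gap at $w$. A job's window runs from the start of its first gap to the end of its second. Both gaps have length equal to the job's processing time.

List the $Q$ edge jobs of $M_1,\dots,M_D$ in this order, from outermost to innermost within each matching. Give them processing times $2Q,2Q-1,\dots,Q+1$. A gap then holds at most one edge job. Moreover:

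> $(*)$ The only gaps that can hold a job of $M_k$ are its own two gaps and gaps of $M_1,\dots,M_{k-1}$.

Indeed, the gaps of later jobs in the list are too short. The gaps of earlier jobs of $M_k$ lie outside the window.

A block has length at most $2D(2Q+1)+1\le4D(Q+1)$. Hence one machine starts at most $4D$ edge jobs in it.

**Utilities.** Let $\kappa=\lceil900D^2(2+4/\gamma)\rceil$ and $\Lambda=4D\kappa$. Put $H_v=(2d_v+1)\Lambda+d_v\kappa$ and $H=\sum_vH_v$. An agent's utility for a job is a common base value $h$ plus her bonus.

| Job | Base value $h$ | Bonus of $a_1$ | Bonus of $a_2$ |
|---|---|---|---|
| edge job | $\kappa$ | 0 | 0 |
| divider | $\Lambda$ | 0 | 0 |
| $\alpha_v$ | $(d_v+1)\Lambda$ | 2 | 0 |
| $\beta_v$ | $(d_v+1)\Lambda$ | 0 | 2 |
| $z_v$ | $H_v$ | 3 | 3 |

All utilities are at most the constant $\mu=(2D+1)\Lambda+D\kappa+3$. Since $n=\Theta(N)$ and $u_i(J)\ge N$, we have $\rho=O(1/n)$.

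Given a schedule $X$ and a timetable for it, let $\Delta_i=H-h(X_i)$. Call a block *good* if one agent holds $z_v$ and the other holds a frame, and *bad* otherwise. A good block has type $\alpha$ or $\beta$ according to its frame.

**Lemma 7.** For every schedule, $\Delta_1,\Delta_2\ge0$. All but at most $(\Delta_1+\Delta_2)/100$ blocks are good and of one common type.

*Proof.* A frame has base value $(2d_v+1)\Lambda$. Apart from the two frames and $\{z_v\}$, every feasible set of rigid jobs in block $v$ has base value at most $2d_v\Lambda$.

A machine holding $z_v$ starts no edge job in the block. A machine holding a frame starts at most $d_v$. Any other machine starts at most $4D$, of total value at most $\Lambda$. In each case the jobs it starts in the block have base value at most $H_v$. Thus $\Delta_i\ge0$.

Let $b$ be the number of bad blocks and $\ell$ the number of unscheduled edge jobs. The rigid jobs scheduled in a good block have total base value $2H_v-d_v\kappa$. In a bad block they have at least $\kappa$ less. Edge jobs contribute $(Q-\ell)\kappa$. Hence
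$$\Delta_1+\Delta_2\ge\kappa(b+\ell).\tag{1}$$

An edge job is *housed* if it starts in a good block, in which case it lies in an open gap. At most $y=\ell+8Db$ edge jobs are not housed. An edge is *cut* if its ends are good and have different types. We show that each $M_k$ has at most $y$ cut edges.

Every edge has one open gap at each good end, and it has two jobs. So $M_1,\dots,M_{k-1}$ have no more open gaps in good blocks than they have jobs. By $(*)$, their housed jobs all occupy such gaps. The number of these gaps left over is therefore at most the number of their unhoused jobs.

Each cut edge of $M_k$ has a job whose own gaps are both closed. By $(*)$, this job is unhoused or occupies a leftover gap. Hence $M_k$ has at most $y$ cut edges. The total number $c$ of cut edges thus satisfies
$$b+c\le b+Dy\le9D^2(b+\ell).\tag{2}$$

Take the type that is no more frequent than the other among good left vertices. Let $A$ and $A'$ be the good left and right vertices of that type, so $|A|\le\nu/2$. The identity matching gives $|A'|\le|A|+b+c$.

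Every neighbour of $A$ is in $A'$, is bad, or is the end of a cut edge. Lemma 6 gives
$$(1+\gamma)|A|\le|A'|+b+c\le|A|+2(b+c).$$
It follows that $b+|A|+|A'|\le(2+4/\gamma)(b+c)$. By (1), (2) and the choice of $\kappa$, this is at most $(\Delta_1+\Delta_2)/100$. ∎

*Proof of Theorem 3.* Let $X$ be EF1, and suppose that the common type in Lemma 7 is $\alpha$. For type $\beta$, exchange the two agents and the two types in what follows.

Let $N_i$ be the number of good $\alpha$-blocks in which $a_i$ holds the frame. Let $t=N-N_1-N_2$, so that $t\le(\Delta_1+\Delta_2)/100$. In any block, a bundle contains at most one of $z_v,\alpha_v,\beta_v$, so its bonus is between 0 and 3. Writing $C=H+3N$, we obtain
$$\begin{aligned}
u_1(X_1)&\le C-\Delta_1-N_1, & u_1(X_2)&\ge C-\Delta_2-N_2-3t,\\
u_2(X_2)&\le C-\Delta_2-3N_2, & u_2(X_1)&\ge C-\Delta_1-3N_1-3t.
\end{aligned}$$

EF1 for $a_1$ gives $\Delta_1+N_1\le\Delta_2+N_2+3t+\mu$. Adding $N_2+t$ to both sides and using the bound on $t$ yields
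$$N-\mu\le\Delta_2-\Delta_1+2N_2+4t\le1.04(\Delta_2+3N_2).$$
EF1 for $a_2$ gives $\Delta_2+3N_2\le\Delta_1+3N_1+3t+\mu$. Adding $3N_1+3t$ yields
$$3N-\mu\le\Delta_1-\Delta_2+6N_1+6t\le6(\Delta_1+N_1).$$
For large $N$ we conclude that
$$u_1(X_1)\le C-0.45N,\qquad u_2(X_2)\le C-0.95N.$$

Now build $Y$ by using the $\beta$-frame in every block. Each edge job then has exactly one of its own gaps open, and we assign it to the holder of that frame. Give the frame to $a_1$ in $\lceil N/10\rceil$ blocks and to $a_2$ in the others. In each block, the other agent receives $z_v$. Both agents have base value $H$, so
$$u_1(Y_1)=C-3\lceil N/10\rceil,\qquad u_2(Y_2)\ge C-0.9N.$$
For large $N$ each agent gains at least $N/20$. Since $u_i(X_i)<C\le\mu N$, the theorem holds with $\delta=1/(20\mu)$. ∎

### 4.2 Compatibility for Identical Utilities

Let $c_m=3(m-1)$ if $m$ is a prime power, and $c_m=6m(2m+1)^2$ otherwise.

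**Corollary 1.** Every instance with identical utilities and $c_m\rho<1$ has an EF1 schedule with at least a $1-c_m\rho$ fraction of the maximum total utility. This schedule is $(1-c_m\rho)$-PO.

*Proof.* Apply Theorem 1 or 2 to a schedule of maximum total utility $\mathrm{OPT}$. Each cancelled job is worth at most $\rho\,u_1(J)\le\rho\,\mathrm{OPT}$. A schedule violating $(1-c_m\rho)$-PO would have total utility above $\mathrm{OPT}$. ∎

### 4.3 Compatibility for Rigid or Unit Jobs

A lottery over schedules is *PO* if no other lottery Pareto dominates it in expected utilities.

**Theorem 4.** Suppose that all jobs are rigid or all jobs are unit, and that $\varepsilon=50m^6\rho<1$. Then some EF1 schedule gives every agent at least $1-\varepsilon$ times her expected utility in one common PO lottery. In particular, this schedule is $(1-\varepsilon)$-PO.

We use three published results.

- **Cole and Tao [2021].** If a finite set of allocations is closed under permuting bundles, then some PO lottery over it is envy-free in expectation.
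- **Stromquist and Woodall [1985].** Given $r$ finite nonatomic measures on an interval and $\lambda\in[0,1]$, some union of at most $r$ intervals contains exactly a $\lambda$ fraction of each measure.
- **Grinberg and Sevastyanov [1980].** In any norm on $\mathbb R^m$, vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $m$.

The next lemma provides the mixing that was impossible in Section 4.1.

**Lemma 8.** Suppose that all jobs are rigid or all jobs are unit. For schedules $Y,Y'$ and $\lambda\in[0,1]$, there is a schedule $Z$ such that, for all $i,k$,
$$0\le\lambda u_i(Y_k)+(1-\lambda)u_i(Y'_k)-u_i(Z_k)\le12m^2\mu_i.$$

*Proof.* Fix timetables for both schedules. A *placement* is an occurrence of a job in $Y$ or in $Y'$. Two placements *clash* if they use the same job or overlap on the same machine.

We represent placements by open intervals on a line so that clashing placements intersect, and each point lies in at most three intervals of any one machine. For rigid jobs, take the interiors of the processing intervals.

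For unit jobs, each placement clashes with at most two others, so the clash graph consists of paths and cycles. Lay out its components in disjoint parts of the line. Represent a path by a chain of intervals in which only consecutive ones meet. For a cycle, do this for all vertices but one, and let the remaining interval cover the chain.

For each $i,k$ and each of the two schedules, spread $u_i(j)$ uniformly over the interval of every placement of a job $j$ on machine $k$. This defines $2m^2$ measures. Choose a set $\Omega$ with at most $4m^2$ boundary points that contains a $\lambda$ fraction of each.

Keep the placements of $Y$ inside $\Omega$ and the placements of $Y'$ outside $\Omega$. No two of them clash, so they form a schedule $Z$. Value is lost only from intervals containing a boundary point, and each machine has at most $12m^2$ of these. ∎

*Proof of Theorem 4.* Take an envy-free PO lottery $Y$. Write $M_{ik}=\mathbb E\,u_i(Y_k)$ and $U_i=M_{ii}$, so that $U_i\ge M_{ik}$.

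In each schedule of the support, $a_i$ values her own bundle at least as much as the set of unscheduled jobs. Otherwise the lottery would not be PO. Subadditivity then gives $u_i(J)\le(m+1)U_i$. In particular $U_i>0$ and $\mu_i\le(m+1)\rho U_i$.

By Carathéodory's theorem, the matrix $M$ is a convex combination of the utility matrices of at most $m^2+1$ schedules. Applying Lemma 8 at most $m^2$ times gives a schedule $Z$ with
$$M_{ik}-12m^4\mu_i\le u_i(Z_k)\le M_{ik}.$$

For each nonempty $Z_k$, subtract the mean from the vectors $(u_i(j)/\mu_i)_{i\in[m]}$, $j\in Z_k$. Order them by the Grinberg–Sevastyanov theorem in the maximum norm, and run Algorithm 1 with these orders.

Let $x_k=|X_k|/|Z_k|$, with $x_k=1$ if $Z_k$ is empty. Then
$$|u_i(X_k)-x_kM_{ik}|\le(12m^4+m)\mu_i.$$
Put $\eta=13m^4(m+1)\rho$, so that $(12m^4+m+1)\mu_i\le\eta U_i$. Let $v_i$ be the utility of the bundle that $a_i$ finally holds, which need not be $X_i$. By EF1 and $M_{ik}\le U_i$,
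$$v_i\ge u_i(X_i)-\mu_i\ge(x_i-\eta)U_i,\qquad u_i(X_k)\le(x_k+\eta)U_i.\tag{3}$$
Hence, if $a_i$ holds or envies $X_k$, then $x_k\ge x_i-2\eta$.

We claim that every $x_k$ is at least $1-2m\eta$. Otherwise, the sorted list of $x_1,\dots,x_m,1$ has two consecutive entries more than $2\eta$ apart. Let $S\neq\emptyset$ be the set of indices below this jump.

No $a_i$ with $i\notin S$ holds or envies a bundle indexed in $S$. So these bundles are held exactly by the agents indexed in $S$. By acyclicity, one of them is envied by none of these agents, and thus by nobody. Lemma 1 gives $x_k=1$ for this bundle, a contradiction.

Now (3) gives $v_i\ge(1-(2m+1)\eta)U_i\ge(1-\varepsilon)U_i$. A schedule violating $(1-\varepsilon)$-PO would Pareto dominate the lottery. ∎

Large jobs can be handled by excluding a bounded number of jobs from each bundle of the benchmark.

**Corollary 2.** Suppose that all jobs are rigid or all jobs are unit, and let $0<\varepsilon<1$. There are an EF1 schedule $X$ and a set $R\subseteq J$ such that

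1. every feasible set contains $O(m^7\varepsilon^{-1}\log(m/\varepsilon))$ jobs of $R$, and
2. for some PO lottery of the instance on $J\setminus R$, every agent gets in $X$ at least $1-\varepsilon$ times her expected utility.

*Proof.* Let $\rho_0=\varepsilon/(50m^6)$ and start with $J'=J$. Each agent may reserve one job. Call $a_i$ *settled* if $u_i(J')$ is at most the value of her reserved job, taken as 0 if she has none.

While some unsettled $a_i$ has a job $j\in J'$ with $u_i(j)>\rho_0u_i(J')$, perform the following step. Reserve $j$ for her if she has no reservation. Then remove from $J'$ all jobs worth more than $\rho_0u_i(J')/2$ to her.

One step removes fewer than $2/\rho_0$ jobs from any feasible set. The value $u_i(J')$ at least halves from one step of $a_i$ to her next. She is settled once it falls to $\rho_0$ times its value at her first step. She therefore takes at most $1+\log_2(1/\rho_0)$ steps. This proves the first property for $R=J\setminus J'$.

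Give the settled agents their reserved jobs. Apply Theorem 4 to the unsettled agents on $J'$; if there is only one, give her a best bundle. The result is EF1, because settled agents hold at most one job each and envy no subset of $J'$.

Finally, take a PO lottery for all agents on $J'$ that weakly dominates the lottery of the unsettled agents. It leaves the unsettled agents' utilities unchanged. It gives each settled agent at most $u_i(J')$, which is at most her utility in $X$. ∎

## 5 Conclusion and Future Directions

In interval scheduling, EF1 always costs a number of jobs bounded in terms of the number of agents. For fixed $m$, its cost in Pareto efficiency vanishes with the job values in eight of the nine cases of FISP, but not for flexible jobs with non-identical utilities.

Several questions remain open. Our linear bound on cancellations needs $m$ to be a prime power, and we do not know whether $O(m)$ holds for all $m$. Theorem 4 is existential, and we have not optimized its dependence on $m$. The constant $\delta$ in Theorem 3 is very small, and its best value is unknown. Finally, the counterexample relies on many slightly different processing times. It would be interesting to know whether a bounded number of processing times restores compatibility.
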